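# Polynomial-Time Dynamic Programming with Local Transitions When the Cost-to-Go Is Close to a Fixed-Size Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic control problems on $\mathbb R^d$, or on a sufficiently wide cube, with bounded costs and discount factor $\beta$. The state moves a bounded distance per stage, and the dynamic programming operator can be evaluated at any chosen state. Suppose that the optimal cost-to-go function is uniformly within $\delta$ of an unknown neural network with bounded weights and a fixed number of units. We give a randomized algorithm that approximates the cost-to-go to within $2\delta/(1-\beta)+\varepsilon$ throughout a ball of radius $R$. The number of evaluations is linear in $d$ and polynomial in $R$, $1/\varepsilon$ and $1/(1-\beta)$, with a degree that depends on the number of units. The costs and dynamics need not be continuous or low-dimensional, and the class of networks need not be closed under the operator. Lower bounds show that neither locality nor a condition on the width of the state space can be dropped.

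## 1 INTRODUCTION

Neural networks have long served as compact representations of cost-to-go functions [Tesauro, 1992]. Their use rests on the hope that, if a small network can represent the solution of a control problem, then the problem can be solved at a modest cost. The obstacle is that no samples of the solution are available. Value iteration supplies targets, but these can be far more complicated than the function to which they converge.

Van Roy and Tsitsiklis (1996) showed that *locality* can help. If the state moves between neighboring points of a grid, and the grid is wide compared with $1/(1-\beta)$, then a stochastic form of value iteration converges with affine approximations. They also drew attention to the distance between the architectures for which guarantees were known and the networks used in practice. Lookup tables over given features are well behaved [Tsitsiklis and Van Roy, 1996; Gordon, 1995], but nonlinear architectures can cause divergence even in uncontrolled problems [Tsitsiklis and Van Roy, 1997].

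Later guarantees generally need more than a good representation. Fitted value iteration requires an architecture that is nearly closed under the dynamic programming operator, together with bounds on density ratios [Munos and Szepesvári, 2008]. Sparse sampling needs neither, but is exponential in the horizon [Kearns et al., 2002]. Even an exact linear representation leaves planning intractable in general [Weisz et al., 2021; Kane et al., 2022]. The closest positive results that we know are those of Huang et al. (2021), on two-layer networks in finite horizon problems. They assume either a closure property, or an exact representation together with deterministic transitions or a gap between action values.

In this paper, we show that locality in a wide state space can replace such assumptions. Our main theorem concerns cost-to-go functions that are close to a Lipschitz function of a few *unknown* linear features. For networks of any fixed size with bounded weights, its cost is polynomial in the dimension, the horizon and the inverse accuracy. We know of no earlier polynomial-time guarantee for such networks that allows stochastic transitions and approximation error without a closure or gap assumption. The algorithm is not a temporal difference method, and its exponents are much too large for practical use.

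Several ingredients are borrowed. Searching for large Fourier coefficients goes back to Goldreich and Levin (1989), and Liu (2025) uses a wide Gaussian window to find the directions in a sum of ridge functions. Chen et al. (2021) and Diakonikolas et al. (2023) learn functions of hidden linear features. These methods observe the function to be learned, which we cannot do. We also use worst-case aggregation [Givan et al., 2000] and the sup-convolution of viscosity theory [Crandall et al., 1992]. Our main contribution is to show that, under locality, an inadequate set of features betrays a missing direction in the spectrum of a *single application* of the dynamic programming operator.

## 2 MARKOV DECISION PROBLEMS

The state space is $\mathbb R^d$; cubes and grids are treated in Section 4. At state $x$, an action $u$ from a finite set $U(x)$ incurs a cost in $[0,1-\beta]$ with mean $c(x,u)$. The state then moves to $x+\xi$, where the law of $\xi$ depends on $(x,u)$. All data are Borel measurable, and $\beta\in[0,1)$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

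**Assumption 1** *Every transition satisfies $\|\xi\|\le1$.*

For a bounded function $\phi$ on the unit ball, let
$$T_x\phi=\min_{u\in U(x)}\big(c(x,u)+\beta E[\phi(\xi)\mid x,u]\big).$$
We call one evaluation of this expression a *backup*. The dynamic programming operator is $(TV)(x)=T_x[V(x+\cdot)]$. Its unique bounded fixed point is the optimal cost-to-go function $V^*$, which takes values in $[0,1]$. We use only the properties
$$0\le T_x0\le1-\beta,\qquad \phi\le\psi+\Delta\ \Longrightarrow\ T_x\phi\le T_x\psi+\beta\Delta\quad(\Delta\in\mathbb R).\tag{1}$$
Our main theorem therefore applies equally to zero-sum stochastic games.

## 3 APPROXIMATIONS TO DYNAMIC PROGRAMMING

### 3.1 COMPACT REPRESENTATIONS

**Assumption 2** *There are a matrix $W\in\mathbb R^{s\times d}$ with $\|W\|\le1$ and a $B$-Lipschitz function $G:\mathbb R^s\to[0,1]$ such that $g(x)=G(Wx)$ satisfies $\|V^*-g\|_\infty\le\delta$.*

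One may think of $W$ as the first layer of a network and of $G$ as the remaining layers. The algorithm is not given $W$, $G$ or $\delta$.

Fix $\varepsilon\in(0,1)$ and $R\ge1$. Set $\eta=(1-\beta)\varepsilon/11$ and choose an integer
$$Q\ge\max\{Q_0,\ s^2,\ B,\ R,\ 1/\eta\},$$
where $Q_0$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ are also absolute.

Because transitions are local, the further complexity of $G$ matters only through the shapes that it can take within one step.

**Assumption 3** *We are given a list of $N\le e^Q$ Borel functions from the unit ball of $\mathbb R^s$ to $[0,1]$, called patterns. For every $\|a\|\le Q^4$, some pattern $\gamma$ satisfies $|\gamma(b)-G(a+b)|\le\eta$ for all $\|b\|\le1$.*

Such a list always exists for sufficiently large $Q$, with $N$ and $Q$ independent of $d$, by compactness of the class of $B$-Lipschitz functions from the unit ball to $[0,1]$. Section 4 shows that $N$ is polynomial in $Q$ for networks of fixed size.

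### 3.2 A FEATURE DISCOVERY SCHEME

We use the scales
$$h=Q^{-3},\qquad r=Q^3,\qquad L=Q^{21},\qquad \nu=Q^{-27},\qquad n=Q^{30s}.$$
An *$h$-net* of a set is a finite subset that comes within distance $h$ of each of its points. The nets used by the algorithm lie in dimension $O(s^2)$ and can be built from regular grids.

A *candidate* is a subspace $Y\subseteq\mathbb R^d$ of dimension $p\le2s$, equipped with an orthonormal basis. We write $P_Y$, or simply $P$, for the orthogonal projection onto $Y$.

**Tests.** Let $\mathcal B$ be an $h$-net of the unit ball of $\mathbb R^s$. Choose a pattern $\gamma$, a threshold $\ell\in\eta\mathbb Z\cap[-2,1]$, and a matrix $M$ from an $h$-net of the $s\times(p+s)$ matrices of norm at most one. With $b\in\mathbb R^p$ denoting the coordinates of $P\xi$, define
$$\phi(\xi)=\max_{b'\in\mathcal B}\gamma\Big(M\big(b,\sqrt{1-\|b\|^2}\,b'\big)\Big),\qquad f(x)=\mathbf 1\{T_x\phi<\ell\}.\tag{2}$$
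We call $f$ a *test* for $Y$. There are at most $NQ^{O(s^2)}$ tests, and evaluating one takes a single backup.

**Stage 1: candidates.** Start from $Y=\{0\}$ and perform $2s$ steps. In each step, pick a test for $Y$ uniformly at random, apply to it the frequency search of Lemma 3 below, and adjoin the resulting vector to $Y$. Record every candidate encountered. Repeat the entire run independently $\lceil4p_0^{-2s}\rceil$ times, where $p_0=N^{-1}Q^{-C_0s^2}$ and $C_0$ is a sufficiently large absolute constant.

**Stage 2: tables.** Draw independent *offsets* $w_1,\dots,w_n\sim\mathcal N(0,r^2I)$. Independently, draw $A\in\mathbb R^{d\times(2s+1)}$ with independent $\mathcal N(0,L^2-r^2)$ entries. Let $\Sigma$ be a $\nu$-net of the unit sphere of $\mathbb R^{2s+1}$, with $|\Sigma|\le Q^{84s}$.

Partition each recorded $Y$ into cubical cells of diameter $h$, and let $y_C$ be the center of cell $C$. (The space $\{0\}$ is a single cell.) A cell is *active* if it meets the ball of radius $r$. There are at most $Q^{16s}$ active cells.

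For each base point $c=Aq$ with $q\in\Sigma$, start from $V_0=0$ and iterate
$$V_{m+1}(y)=\min_{i:\,Pw_i\in C}\ T_{c+w_i}\big[V_m(P(w_i+\cdot))\big],\qquad y\in C.\tag{3}$$
The value is set to zero if $C$ is inactive or contains no $Pw_i$. Write $V_{Y,c}$ for the table obtained after $Q^2$ iterations.

**Stage 3: output.** Let $\mathcal K$ be a $\nu$-net of the $(s+1)$-dimensional subspaces of $\mathbb R^{2s+1}$, with distance measured between their projection matrices. Return
$$\tilde V(x)=\max_Y\ \max_{K\in\mathcal K}\ \min_{q\in\Sigma:\ \operatorname{dist}(q,K)\le\nu}V_{Y,Aq}(P_Yx).\tag{4}$$

### 3.3 MAIN RESULT

We count real arithmetic operations, elementary functions, random draws and evaluations of patterns at unit cost.

**Theorem 1** *Under Assumptions 1–3, the scheme has the following properties.*

*(a) With probability at least $9/10$,*
$$\sup_{\|x\|\le R}|\tilde V(x)-V^*(x)|\le\frac{2\delta}{1-\beta}+\varepsilon.$$

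*(b) It performs at most $J=d\,N^{2s}Q^{O(s^3)}$ backups and $d^2N^{2s}Q^{O(s^3)}$ other operations. Each backup is applied to a function that can be evaluated in $dQ^{O(s)}$ operations, at a state with marginal law $\mathcal N(0,L^2I)$.*

The uniform bound also yields a policy. Let $\Delta$ denote the right-hand side of (a). Starting from the origin, each of the first $\lfloor R\rfloor$ greedy decisions with respect to $\tilde V$ loses at most $2\beta\Delta$. The greedy policy is therefore within $2\beta\Delta/(1-\beta)+\beta^{\lfloor R\rfloor}$ of optimal.

### 3.4 PROOF

We first show that a table never substantially overestimates $g$ near its base point, and that passing certain tests gives a matching lower bound. We then show that these tests are passed unless one of them has a large Fourier coefficient in a missing direction. Such a direction can be found, and this can happen fewer than $2s$ times.

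Let $\rho=\|Tg-g\|_\infty$, so that $\rho\le\min\{1,(1+\beta)\delta\}$. It suffices to prove
$$\sup_{\|x\|\le R}|\tilde V(x)-g(x)|\le\frac{\rho+11\eta}{1-\beta}.\tag{5}$$
Note that $Bh\le\eta/Q$.

Let $\mathcal W$ be the row space of $W$. Given $Y$, let $Z$ be the orthogonal complement of $Y$ in $Y+\mathcal W$, and let $\Pi=P+P_Z$. Then $\dim Z\le s$, and both $Px$ and $g(x)$ depend on $x$ only through $\Pi x$.

We say that the offsets *cover* $Y$ if, for every active cell $C$ and every $z\in Z$ with $\|z\|\le r$, some $i$ satisfies $Pw_i\in C$ and $\|P_Zw_i-z\|\le h$.

**Lemma 1** *Fix a candidate $Y$. For every active cell $C$, there are a test $f_C$ and a point $x_C=y_C+z_C$, with $z_C\in Z$ and $\|z_C\|\le Q^2$, such that*
$$f_C(x)=0\quad\text{whenever}\quad\|P_{\mathcal W}(x-x_C)\|\le4h.\tag{6}$$
*These do not depend on $A$ or the offsets. If the offsets cover $Y$, the following hold for every $c$ and every $\|x\|\le R$.*

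*(a) $V_{Y,c}(Px)\le g(c+x)+(\rho+\eta)/(1-\beta)$.*

*(b) If $f_C(c+w_i)=0$ whenever $C$ is active and $Pw_i\in C$, then $V_{Y,c}(Px)\ge g(x)-(\rho+11\eta)/(1-\beta)$.*

**Proof.** *Part (a).* Set $\Delta=(\rho+\eta)/(1-\beta)$. We show by induction that
$$V_m(Px)\le g(c+x)+\Delta\quad\text{whenever}\quad\|\Pi x\|\le r-2m.$$
This is clear for $m=0$. If $\|\Pi x\|\le r-2m-2$, covering provides an $i$ such that $Pw_i$ lies in the cell of $Px$ and $\|\Pi(w_i-x)\|\le2h$. The induction hypothesis applies at every $w_i+\xi$ with $\|\xi\|\le1$. By (1) and (3),
$$V_{m+1}(Px)\le(Tg)(c+w_i)+\beta\Delta\le g(c+x)+2Bh+\rho+\beta\Delta\le g(c+x)+\Delta.$$
Since $r-2Q^2\ge R$, this proves (a).

*The tests.* For $y\in Y$, define
$$\bar g(y)=\max_{z\perp Y}\big(g(y+z)-Q^{-2}\|z\|\big).$$
This function is $B$-Lipschitz and takes values in $[0,1]$. Projecting $z$ onto $Z$ preserves $g(y+z)$ and does not increase $\|z\|$. Hence the maximum at $y_C$ is attained at some $z_C\in Z$ with $\|z_C\|\le Q^2$.

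For $\|\xi\|\le1$, let
$$\psi(\xi)=\max\{g(x_C+\xi'):\ \|\xi'\|\le1,\ P\xi'=P\xi\}.$$
The definition of $\bar g$ gives
$$g(x_C+\xi)\le\psi(\xi)\le\bar g(y_C+P\xi)+Q^{-2}\|z_C\|+\eta.\tag{7}$$
Let $M_0$ be the matrix of $W$ restricted to $Y\oplus Z$, in orthonormal coordinates, padded with zero columns to size $s\times(p+s)$. In the notation of (2),
$$\psi(\xi)=\max_{\|b'\|\le1}G\Big(Wx_C+M_0\big(b,\sqrt{1-\|b\|^2}\,b'\big)\Big).$$
We have $\|Wx_C\|\le Q^4$. Choosing a pattern for $Wx_C$ and a net matrix within $h$ of $M_0$ therefore gives a function $\phi$ of the form (2) with $|\phi-\psi|\le\eta+2Bh\le2\eta$. Let $\ell$ be the largest multiple of $\eta$ not exceeding $g(x_C)-\rho-4\eta$. This defines $f_C$.

If $\|P_{\mathcal W}(x-x_C)\|\le4h$, then $g(x+\cdot)$ and $g(x_C+\cdot)$ differ by at most $\eta$. By (7), $\phi\ge g(x+\cdot)-3\eta$. Thus $T_x\phi\ge g(x)-\rho-3\eta\ge\ell$, which proves (6).

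*Part (b).* At any $x$ with $f_C(x)=0$, we have $T_x\phi\ge g(x_C)-\rho-5\eta$. The upper bound in (7) then yields
$$T_x\big[\bar g(y_C+P\,\cdot)\big]\ge\bar g(y_C)-\rho-8\eta.\tag{8}$$
Set $\Delta_m=\beta^m+(\rho+9\eta)/(1-\beta)$. We claim that $V_m(y)\ge\bar g(y)-\Delta_m$ for $y\in Y$ with $\|y\|\le r-2m$. This is clear for $m=0$.

Let $\|y\|\le r-2m-2$, and let $C$ be the cell of $y$. At least one $i$ has $Pw_i\in C$, and every such $i$ satisfies
$$V_m(P(w_i+\xi))\ge\bar g(y_C+P\xi)-Bh-\Delta_m,\qquad\|\xi\|\le1.$$
Applying (8) at each $c+w_i$ gives
$$V_{m+1}(y)\ge\bar g(y)-\rho-8\eta-2Bh-\beta\Delta_m\ge\bar g(y)-\Delta_{m+1}.$$
Finally, $\beta^{Q^2}\le e^{-Q}\le\eta$ and $\bar g(Px)\ge g(x)-Q^{-2}R\ge g(x)-\eta$. ∎

By (6), each test vanishes on a thin tube. We now enlarge the region in which it almost vanishes. Set $t=150s$ and $\tau=Q^{-12t}$. For $X\sim\mathcal N(0,L^2I)$, write
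$$\hat f(\theta)=E\big[f(X)e^{-\mathrm i\theta\cdot X}\big].$$
A *witness* for $(f,Y)$ is a vector $\theta\in\mathcal W$ such that
$$\|\theta\|\le Q^6,\qquad\operatorname{dist}(\theta,Y)\ge Q^{-6},\qquad|\hat f(\theta)|\ge\tau.$$

**Lemma 2** *Let $f:\mathbb R^d\to[0,1]$ be Borel and vanish whenever $\|P_{\mathcal W}(x-x_0)\|\le4h$. Define*
$$\mathcal S(x_0)=\big\{P_{\mathcal W}(x_0+z)+a':\ z\perp Y,\ \|z\|\le Q^5,\ a'\in\mathcal W,\ \|a'\|\le2h\big\}.$$
*If $(f,Y)$ has no witness, then $E\big[f(X)\mathbf 1\{P_{\mathcal W}X\in\mathcal S(x_0)\}\big]\le Q^{-139s}$.*

**Proof.** Fix $z$ and $a'$ as in the definition, and let $a_\lambda=P_{\mathcal W}(x_0+\lambda z)+a'$. With $\theta\sim\mathcal N(0,Q^8P_{\mathcal W})$, define
$$I(\lambda)=E\Big[f(X)\exp\big(-\tfrac12Q^8\|P_{\mathcal W}X-a_\lambda\|^2\big)\Big]=E_\theta\big[\hat f(\theta)e^{\mathrm i\theta\cdot a_\lambda}\big].$$
For $0\le\lambda\le Q^{-8}$, the point $a_\lambda$ is within $3h$ of $P_{\mathcal W}x_0$. Hence $0\le I(\lambda)\le e^{-Q^2/2}\le\tau$ on this interval.

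Let $I_0(\lambda)$ be the part of the last expectation that comes from $\operatorname{dist}(\theta,Y)<Q^{-6}$. It is real, by symmetry. Since there is no witness, and $\Pr(\|\theta\|>Q^6)\le2^{s/2}e^{-Q^4/4}\le\tau$, we have $|I-I_0|\le2\tau$ everywhere.

The frequencies retained in $I_0$ satisfy $|\theta\cdot P_{\mathcal W}z|=|\theta\cdot z|\le1/Q$. The $t$th derivative of $I_0$ is therefore bounded by $Q^{-t}$.

Interpolate $I_0$ at the $t$ nodes $jQ^{-8}/t$, $0\le j<t$, where $|I_0|\le3\tau$. At $\lambda=1$, each Lagrange basis polynomial has magnitude at most $(tQ^8)^{t-1}$, and the interpolation remainder is at most $Q^{-t}$. As $t\le Q^2$,
$$I(1)\le Q^{-t}+3\tau(tQ^8)^t+2\tau\le2Q^{-t}.$$

This bound holds for every point $a_1\in\mathcal S(x_0)$. That set lies in a ball of radius $2Q^5$ in $\mathcal W$, so it has a $Q^{-4}$-net with at most $Q^{10s}$ points. The Gaussian weight is at least $e^{-1/2}$ within distance $Q^{-4}$ of its center. Summing over the net gives the bound $2\sqrt e\,Q^{10s-t}\le Q^{-139s}$. ∎

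The next lemma is a search procedure in the spirit of Goldreich and Levin. We state it for the standard Gaussian distribution.

**Lemma 3** *Let $\Omega\ge2$, $\tau\in(0,1)$, and let $\alpha\ge1$ be an integer. There is a randomized procedure that evaluates a Borel function $f:\mathbb R^d\to[0,1]$ at $O(d\Omega^2/\tau^4)$ points, each with law $\mathcal N(0,I)$, and has the following property. For any $\theta$ with $\|\theta\|\le\Omega$ and $|E_{X\sim\mathcal N(0,I)}f(X)e^{-\mathrm i\theta\cdot X}|\ge\tau$, its output is within*
$$7\sqrt\alpha\,(2/\tau)^{1/\alpha}$$
*of $\theta$ with probability at least $(\tau/(\alpha\Omega))^{O(\alpha)}$. Independent unbiased evaluations with values in $[0,1]$ suffice.*

**Proof.** Put
$$\sigma=1/\Omega,\qquad v=(1-\sigma^2)/2\ge3/8,\qquad\kappa=\tau^2/(80\Omega),\qquad K_0=1+6\Omega\sqrt{2\alpha+1}/\tau.$$
Draw $x\in\mathbb R^d$ and $D\in\mathbb R^{d\times(2\alpha+1)}$ with independent $\mathcal N(0,v)$ entries. Draw $\lambda$ uniformly from the ball of radius $K_0$ in $\mathbb R^{2\alpha+1}$. With $q$ uniform on the unit sphere and $\zeta\sim\mathcal N(0,I)$, estimate
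$$\Psi=E_{q,\zeta}\big[f(x+Dq+\sigma\zeta)e^{-\mathrm i\lambda\cdot q}\big],\qquad\Psi'=E_{q,\zeta}\big[f(x+Dq+\sigma\zeta)e^{-\mathrm i\lambda\cdot q}\zeta/\sigma\big]$$
from $\lceil4d/\kappa^2\rceil$ samples. Return the imaginary part of the estimated ratio $\Psi'/\Psi$, or zero if the denominator vanishes. Every evaluation point is standard Gaussian, and $\Psi'=\nabla_x\Psi$.

For the analysis, let $\theta'=\theta/(2v)$, so that $\|\theta'-\theta\|\le1$. Define
$$F(y)=e^{-\mathrm i\theta'\cdot y}E_\zeta f(y+\sigma\zeta),\qquad\Phi=E_qF(x+Dq).$$
If $y\sim\mathcal N(0,2vI)$ and $X=y+\sigma\zeta$, then $y$ given $X$ has law $\mathcal N(2vX,2v\sigma^2I)$. Consequently,
$$|EF(y)|\ge\tau e^{-v\sigma^2\|\theta'\|^2}\ge\tau e^{-2/3}\ge\tau/2.$$

Let $\omega_j$ be the squared norm of the degree $j$ Hermite component of $F$ under $\mathcal N(0,2vI)$. Then $\sum_j\omega_j\le1$ and $\omega_0\ge\tau^2/4$. Given $q$ and an independent copy $q'$, the Gaussian vectors $x+Dq$ and $x+Dq'$ have correlation $(1+q\cdot q')/2$. This quantity has the $\mathrm{Beta}(\alpha,\alpha)$ distribution, whose moments satisfy, for $j\ge1$,
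$$\mu_j=\prod_{l=0}^{\alpha-1}\frac{\alpha+l}{\alpha+j+l}\le(2\alpha/j)^\alpha,\qquad\mu_{j-1}\le2\mu_j.$$
Mehler's formula gives
$$E|\Phi|^2=\sum_j\omega_j\mu_j\ge\frac{\tau^2}4,\qquad E\|\nabla_x\Phi\|^2=\frac1{2v}\sum_{j\ge1}j\omega_j\mu_{j-1}\le3\sum_jj\omega_j\mu_j.$$
Let $j_0=2\alpha(2/\tau)^{2/\alpha}$. For $j>j_0$ we have $j\mu_j\le j_0\tau^2/4$. Splitting the last sum at $j_0$ gives $E\|\nabla_x\Phi\|^2\le6j_0E|\Phi|^2$.

The random variable $|\Phi|^2-\|\nabla_x\Phi\|^2/(12j_0)$ is thus at most one and has mean at least $\tau^2/8$. It is therefore at least $\tau^2/16$ with probability at least $\tau^2/16$. By Markov's inequality, $\|D^T\theta'\|>K_0-1$ has probability at most $\tau^2/36$. Hence, with probability at least $\tau^2/32$,
$$|\Phi|\ge\tau/4,\qquad\|\nabla_x\Phi\|\le\sqrt{12j_0}\,|\Phi|,\qquad\|D^T\theta'\|\le K_0-1.$$

Fix such $x$ and $D$. At $\lambda^*=D^T\theta'$ we have $\Psi=e^{\mathrm i\theta'\cdot x}\Phi$, and so
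$$\Psi'/\Psi=\mathrm i\theta'+\nabla_x\Phi/\Phi.$$
As functions of $\lambda$, the quantities $\Psi$ and $\Psi'$ are Lipschitz with constants $1$ and $\Omega$, and $\|\Psi'\|\le\Omega$. With probability $(\kappa/K_0)^{2\alpha+1}$, we draw $\|\lambda-\lambda^*\|\le\kappa$. By Chebyshev's inequality, with conditional probability at least $1/2$, the two sampling errors are at most $\kappa$ and $\kappa\Omega$.

In that event, the estimated denominator has magnitude at least $\tau/8$. The estimated ratio then differs from the exact ratio at $\lambda^*$ by at most $16\kappa\Omega/\tau+64\kappa\Omega/\tau^2\le1$. The output is within $2+\sqrt{12j_0}\le7\sqrt\alpha(2/\tau)^{1/\alpha}$ of $\theta$. ∎

Stage 1 applies this procedure to $f(L\,\cdot)$, with $\Omega=Q^6L$, $\tau=Q^{-12t}$ and $\alpha=48t$, and divides the output by $L$. For these parameters, the error bound in the lemma is at most $Q$. Any given witness is therefore found to within $Q^{-20}$, with probability at least $Q^{-O(s^2)}$, using $dQ^{O(s)}$ backups.

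**Proof of Theorem 1.** Part (b) follows by counting. In particular, there are at most $N^{2s}Q^{O(s^3)}\le e^{Q^4}$ candidates. We prove (5) in four steps.

*Step 1: a good candidate is recorded.* Call $Y$ *closed* if none of its tests has a witness. Call a step of Stage 1 *successful* if its output is within $Q^{-20}$ of a witness for the chosen test and the current candidate. If the current candidate is not closed, the step succeeds with conditional probability at least $p_0$.

A run cannot consist of $2s$ successes. Otherwise, consider the matrix whose columns are its outputs. Each column is at distance at least $Q^{-6}/2$ from the span of the earlier ones, so the product of the $2s$ singular values is at least $(Q^{-12}/4)^s$. On the other hand, all witnesses lie in $\mathcal W$. The matrix is thus within $\sqrt{2s}\,Q^{-20}$ of one of rank at most $s$, and its norm is at most $2\sqrt{2s}\,Q^6$. The same product is then at most $(4sQ^{-14})^s$, a contradiction.

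With probability at least $p_0^{2s}$, a run succeeds at every step taken before a closed candidate appears. Such a run must record a closed candidate. Stage 1 therefore records one with probability at least $1-e^{-4}$. Condition on Stage 1, and let $Y^*$ be the first closed candidate.

*Step 2: the samples are typical.* We need the following four events.

1. The offsets cover every candidate. To see that this is likely, partition $Z$ into cubes of diameter $h$. There are at most $Q^{24s}$ products of an active cell with a cube meeting the ball of radius $r$. Each contains $\Pi w_i$ with probability at least $e^{-2}(3Q^7)^{-3s}\ge Q^{-24s}$. The failure probability is at most $e^{Q^4}Q^{24s}\exp(-Q^{6s})$.

2. $\|P_{\mathcal W}A\|\le Q^2L$. By Markov's inequality, this fails with probability at most $s(2s+1)/Q^4$.

3. For $Y^*$, every offset satisfies $\|P_Zw_i\|\le Q^4$. This fails with probability at most $n2^{s/2}e^{-Q^2/4}$.

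4. For $Y^*$, no triple $(q,i,C)$ with $C$ active satisfies both $f_C(Aq+w_i)=1$ and $P_{\mathcal W}(Aq+w_i)\in\mathcal S(x_C)$. Each $Aq+w_i$ has law $\mathcal N(0,L^2I)$. By (6) and Lemma 2, the failure probability is at most $Q^{(84+30+16-139)s}$.

For large $Q_0$, the total failure probability, including Step 1, is below $1/10$. Assume that all these events occur. The kernel of $P_{\mathcal W}A$ has dimension at least $s+1$. By event 2, every $q$ within $2\nu$ of this kernel satisfies
$$\|P_{\mathcal W}Aq\|\le h.\tag{9}$$

*Step 3: the upper bound.* Two subspaces of $\mathbb R^{2s+1}$ of dimension at least $s+1$ share a unit vector. Hence, for every $K$, the minimum in (4) includes some $q$ satisfying (9). Lemma 1(a) gives, for $\|x\|\le R$,
$$\tilde V(x)\le g(x)+Bh+(\rho+\eta)/(1-\beta).$$

*Step 4: the lower bound.* Take $Y=Y^*$, and take $K$ within $\nu$ of an $(s+1)$-dimensional subspace of the kernel. Every $q$ in the corresponding minimum satisfies (9). If $C$ is active and $Pw_i\in C$, then
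$$P_{\mathcal W}(Aq+w_i-x_C)=P_{\mathcal W}(Aq+Pw_i-y_C)+P_{\mathcal W}(P_Zw_i-z_C).$$
The first term has norm at most $2h$. The vector $P_Zw_i-z_C$ is orthogonal to $Y$ and has norm at most $Q^5$. Thus $P_{\mathcal W}(Aq+w_i)\in\mathcal S(x_C)$, and event 4 gives $f_C(Aq+w_i)=0$. Lemma 1(b) now applies to every term of this minimum, which proves (5). ∎

### 3.5 TWO VARIATIONS

The proof of (5) uses only (1) and the bound $|T_x[g(x+\cdot)]-g(x)|\le\rho$. This has two consequences.

First, $T_x$ may depend on a random seed, drawn independently for each examined state and retained for all backups there. If these properties hold for every seed, Lemma 1 applies to the realized tests. Lemmas 2 and 3 apply to their means over the seed, so (5) is unchanged.

Second, the properties may fail on an exceptional set of states and seeds, of probability at most $1/(10J)$ when the state has law $\mathcal N(0,L^2I)$. For the analysis, redefine $T_x\phi=(1-\beta)g(x)+\beta\phi(0)$ on that set. The modified operator has the required properties everywhere, and the scheme encounters a modification with probability at most $1/10$. Hence (5) holds with probability at least $4/5$.

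## 4 EXAMPLES: NETWORKS, SIMULATORS AND GRIDS

**Networks.** Consider feedforward networks with at most $m$ units, not counting inputs. Each hidden unit applies a fixed activation (ReLU, logistic or hyperbolic tangent) to an affine function of the input and of earlier units. The output unit is affine. The weights of each unit, including its bias, have Euclidean norm at most $b\ge1$.

**Corollary 1** *Suppose that Assumption 1 holds and that $V^*$ is uniformly within $\delta$ of such a network. Then the guarantee of Theorem 1(a) is attained with*
$$d\left(\frac{(4b)^mR}{(1-\beta)\varepsilon}\right)^{O(m^3)}$$
*backups. The same bound, with $d^2$ in place of $d$, holds for the other operations.*

**Proof.** Clip the output to $[0,1]$, which does not increase the error. Take $s=m$, and let the rows of $W$ be the input weight vectors divided by $b\sqrt m$. Induction over the units gives $B\le b\sqrt m(1+b)^{m-1}\le(4b)^m$. Take $Q=\lceil Q_0(4b)^mR/\eta\rceil$.

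The restriction of $G(a+\cdot)$ to the unit ball is determined by $a$ and the remaining weights. These are $O(m^2)$ numbers bounded by $Q^4$. The unit outputs are bounded by $Q^{O(1)}$, and perturbations are amplified by at most $(1+b)^m\le Q$ through the network. The dependence on these numbers is therefore $Q^{O(1)}$-Lipschitz. Rounding them gives $N=Q^{O(m^2)}$ patterns, and $N\le e^Q$ because $m\le\log Q$. Apply Theorem 1. ∎

The number of units is immaterial when $G$ is smooth at the scale of one transition. If $\nabla G$ is $\Lambda$-Lipschitz with $\Lambda\le\eta$, rounded and clipped affine functions serve as patterns, and $N=Q^{O(s)}$.

**Simulators.** Suppose that there are at most $n_U$ actions per state, and that we can only sample costs and transitions at chosen states. At each examined state, replace expectations by averages of $\lceil\eta^{-2}\log(20n_UJ)\rceil$ samples per action. The empirical operator satisfies (1). By Hoeffding's inequality, its residual at $g$ is at most $(1+\beta)\delta+\eta$, except with probability $1/(10J)$.

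Section 3.5 then gives error at most $2\delta/(1-\beta)+2\varepsilon$ with probability at least $4/5$. For networks of fixed size, the *total* running time is polynomial in $d$, $n_U$, $b$, $R$, $1/\varepsilon$ and $1/(1-\beta)$.

**Cubes.** Let the state space be $[-k,k]^d$, with
$$k\ge Q^{24}\sqrt{\log(2d)},\tag{10}$$
and require the approximation in Assumption 2 only there. An examined state falls outside the cube with probability at most $2de^{-k^2/(2L^2)}\le1/(20J)$, in which case the backup may return anything. The bound of Theorem 1(a) holds with probability at least $4/5$.

**Grids.** On $\{-k,\dots,k\}^d$, Assumption 1 is the nearest-neighbor condition of Van Roy and Tsitsiklis (1996). Suppose that (10) holds, that Assumptions 2 and 3 hold with the error measured on the grid, and that $\nabla G$ is $\Lambda$-Lipschitz. Run the scheme with $T_x=T_{[x]}$, where $[x]$ is the nearest integer point.

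Put $\chi(x)=\|W(x-[x])\|$. For $\|\xi\|\le1$, the increments $g(x+\xi)-g(x)$ and $g([x]+\xi)-g([x])$ differ by at most $\Lambda\chi(x)$. By (1), the residual at a point $x$ of the cube is at most
$$(1+\beta)\delta+\big((1-\beta)B+\Lambda\big)\chi(x).$$
Under $\mathcal N(0,L^2I)$, the coordinates of $x-[x]$ are independent, symmetric and bounded by $1/2$. Hoeffding's inequality gives $\chi(x)\le\sqrt{s\log(40sJ)}$, except with probability $1/(20J)$. With probability at least $4/5$, the error at all grid points with $\|x\|\le R$ is therefore at most
$$\frac{2\delta}{1-\beta}+\varepsilon+\Big(B+\frac{\Lambda}{1-\beta}\Big)\sqrt{s\log(40sJ)}.$$

If $G(y)=G_0(y/S)$ for a fixed $G_0$ with bounded first and second derivatives, the last term is small once $S$ is large compared with $(1-\beta)^{-1/2}$, up to logarithmic factors. The state may thus cross many oscillations of the cost-to-go within one horizon. Condition (10) does, however, ask for a wider grid than the affine result of Van Roy and Tsitsiklis.

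## 5 LOWER BOUNDS

The following bounds hold even if examining a state reveals all of its costs and transition laws.

**Theorem 2** *Let $\beta\in[1/2,1)$. Consider randomized algorithms that estimate $V^*(0)$ with error less than $1/8$, with probability at least $2/3$.*

*(a) For every $d$ and $k>0$, there is a family of problems on $[-k,k]^d$ that requires at least $e^{d/8}/3$ examined states. The problems have $2^d$ actions and steps of length at most $2(1-\beta)k\sqrt d$. They satisfy Assumption 2 with $s=1$, $\delta=0$ and $B=4/(k\sqrt d)$.*

*(b) For every $s$, there is a family of problems on $\mathbb R^s$ that requires at least $(2s(1-\beta))^{-s}/3$ examined states. The problems satisfy Assumptions 1 and 2 with $W=I$, $\delta=0$ and $B=1$.*

*In both families, Assumption 3 holds with $N=Q^{O(s)}$.*

**Proof.** Each family has common dynamics and contains a null problem, with cost $1-\beta$ everywhere and $V^*=1$. Every other member has $V^*(0)\le3/4$. For each such member, a correct algorithm run on the null problem must therefore examine, with probability at least $1/3$, a state at which the two costs differ.

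(a) Action $u\in\{-1,1\}^d$ moves $x$ to $\beta x+(1-\beta)ku$. For a hidden $u^*\in\{-1,1\}^d$, put
$$y=\frac{u^*\cdot x}{kd},\qquad q=\frac1{4(1-y)},\qquad c(x)=1-\beta-\min\{1,q\}+\min\{\beta,q\}.$$
The action $u^*$ maximizes the next value of $q$, which is then $q/\beta$. Substitution shows that $V^*(x)=1-\min\{1,q\}$ solves Bellman's equation. This is a $4$-Lipschitz function of $y$, and $V^*(0)=3/4$.

The cost differs from $1-\beta$ only where $y>1/2$. For a fixed state and a uniformly random $u^*$, Hoeffding's inequality bounds the probability of this event by $e^{-d/8}$. A union bound proves (a).

(b) The actions stay put or move one unit along an axis. The cost is $(1-\beta)\min\{1,\|x-a\|\}$, for a hidden $a\in2\mathbb Z^s$ with $\|a\|_1\le1/(1-\beta)$. Walking to $a$ gives $V^*(0)\le1-\beta^{1/(1-\beta)}\le3/4$. Since the dynamics are translation invariant, $V^*$ is $1$-Lipschitz. There are at least $(2s(1-\beta))^{-s}$ choices of $a$, and a state distinguishes at most one of them from the null problem.

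In both families, $G$ is either the constant one or a translate of a single known Lipschitz function. Rounding the translation gives the patterns. ∎

Taking $\beta=1/2$ in (a) shows that, without locality, one hidden feature can force exponentially many backups, however wide the cube. Taking $d=\lfloor(2(1-\beta)k)^{-2}\rfloor$ restores locality, and shows that a polynomial bound on backups needs a width that grows almost linearly with $1/(1-\beta)$. Part (b) shows that the degree of the polynomial in Theorem 1 must grow with $s$.

## 6 CONCLUSIONS

With local transitions in a wide state space, the existence of a good fixed-size network with bounded weights is enough for dynamic programming in polynomial time. The approximation error is amplified by at most $2/(1-\beta)$.

Three questions remain. The exponent is $O(s^3)$ in our examples, against a lower bound of order $s$. Our width condition has a much higher degree than the one shown to be necessary. On integer grids, we require smoothness and incur a discretization error, and we do not know whether these can be avoided.

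## References

Chen, S., Klivans, A. R. & Meka, R. (2021) Learning Deep ReLU Networks Is Fixed-Parameter Tractable. *IEEE Symposium on Foundations of Computer Science.*

Crandall, M. G., Ishii, H. & Lions, P.-L. (1992) User's Guide to Viscosity Solutions of Second Order Partial Differential Equations. *Bulletin of the American Mathematical Society*, 27:1–67.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. & Zarifis, N. (2023) Agnostically Learning Multi-index Models with Queries. arXiv:2312.16616.

Givan, R., Leach, S. & Dean, T. (2000) Bounded-Parameter Markov Decision Processes. *Artificial Intelligence*, 122:71–109.

Goldreich, O. & Levin, L. A. (1989) A Hard-Core Predicate for All One-Way Functions. *ACM Symposium on Theory of Computing.*

Gordon, G. J. (1995) Stable Function Approximation in Dynamic Programming. *International Conference on Machine Learning.*

Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R. & Yang, J. (2021) Going Beyond Linear RL: Sample Efficient Neural Function Approximation. arXiv:2107.06466.

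Kane, D., Liu, S., Lovett, S. & Mahajan, G. (2022) Computational-Statistical Gaps in Reinforcement Learning. *Conference on Learning Theory.*

Kearns, M., Mansour, Y. & Ng, A. Y. (2002) A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes. *Machine Learning*, 49:193–208.

Liu, A. (2025) Provably Extracting the Features from a General Superposition. arXiv:2512.15987.

Munos, R. & Szepesvári, C. (2008) Finite-Time Bounds for Fitted Value Iteration. *Journal of Machine Learning Research*, 9:815–857.

Tesauro, G. (1992) Practical Issues in Temporal Difference Learning. *Machine Learning*, 8:257–277.

Tsitsiklis, J. N. & Van Roy, B. (1996) Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22:59–94.

Tsitsiklis, J. N. & Van Roy, B. (1997) An Analysis of Temporal-Difference Learning with Function Approximation. *IEEE Transactions on Automatic Control*, 42:674–690.

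Van Roy, B. & Tsitsiklis, J. N. (1996) Stable Linear Approximations to Dynamic Programming for Stochastic Control Problems with Local Transitions. *Advances in Neural Information Processing Systems 8.*

Weisz, G., Amortila, P. & Szepesvári, C. (2021) Exponential Lower Bounds for Planning in MDPs with Linearly-Realizable Optimal Action-Value Functions. *Algorithmic Learning Theory.*
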